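# The Unavoidable Risk of Out-of-Sample Portfolio Performance

Claude

*Autonomous unpublished manuscript*

**Abstract**

How small can the variance of out-of-sample utility be made by an arbitrary portfolio rule? We study this question for iid Gaussian returns, judging a rule by its worst case over all markets with the same minimum variance and the same gain from optimization. For every rule with bounded expected regret, we prove a closed-form, finite-sample lower bound on this variance. The bound yields the exact limiting frontier between utility mean and variance when the number of assets $N$ grows more slowly than the sample size $T$ and the gain from optimization is proportional to $N/T$. When mean returns are known, we obtain the exact frontier in finite samples, simultaneously for all convex measures of dispersion. Consequently, any rule that secures a fixed share of the gain from near-arbitrage bears risk at least proportional to that gain.

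Keywords: parameter uncertainty, performance risk, information bounds, near-arbitrage.
JEL Classification: G11, C44

## 1 Introduction

Is the risk of out-of-sample portfolio performance a defect of particular estimators, or is it the price of learning from data? Lassance, Martín-Utrera, and Simaan (2022), hereafter LMS, compute the variance of the out-of-sample utility (OOSU) of every fixed combination of the sample mean-variance (SMV) and sample global-minimum-variance (SGMV) portfolios. They find that it is large, that it grows with near-arbitrage opportunities, and that the combinations trace a frontier between OOSU mean and risk. These findings concern a one-parameter family. They leave open whether covariance shrinkage, machine learning, or some other method could earn the same average utility with far less risk.

This paper bounds OOSU risk over all portfolio rules. The usual minimax arguments do not apply, because they control the level of a loss. OOSU risk is measured around the rule's own mean, which can vary from market to market, and a portfolio that ignores the data has no such risk at all. One must show that responding to the data creates fluctuations that the rule cannot offset.

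Throughout, returns are iid Gaussian. A rule is judged by its worst case over the markets that share two parameters: the minimum variance $\sigma_g^2$, and the maximal squared Sharpe ratio $\psi^2$ of zero-cost portfolios. We make three contributions.

First, we prove a finite-sample inequality between OOSU mean and risk for every rule with bounded expected regret, with both means and covariances unknown. In the calibration of LMS, no such rule has a worst-case OOSU standard deviation below 96% of that of the SGMV portfolio. No rule that guarantees the mean of their robust portfolio can cut its standard deviation by more than about 13%.

Second, we show that the inequality gives the exact limiting frontier when $N\to\infty$, $N/T\to0$, and $\psi^2$ is proportional to $N/T$. Fixed combinations with positive weight on the SMV portfolio lie strictly inside this frontier. It is reached by rules that cut that weight when the in-sample Sharpe ratio is unexpectedly high. This hedge requires knowledge of $\psi$. Among rules that maximize OOSU mean over an interval of values of $\psi$, the variance computed by LMS cannot be improved.

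Third, we determine the frontier exactly in finite samples when mean returns are known. The same portfolios are efficient for every convex measure of dispersion. It follows that near-arbitrage is risky for every rule: securing a fixed share of the gain from optimization forces an OOSU standard deviation at least proportional to $\psi^2$. As $\psi\to\infty$, a rule that does not know the means attains our constant up to one observation.

When $N/T$ and $\psi$ both have positive finite limits, our bounds identify the optimal rate $T^{-1/2}$ for the standard deviation. We do not determine the optimal constant in that case.

## 2 Literature review

Kan and Zhou (2007) and Kan, Wang, and Zhou (2022) choose portfolio combinations that maximize OOSU mean. Bodnar, Okhrin, and Parolya (2023) study high-dimensional shrinkage, and Kan and Lassance (2025) allow for fat tails. LMS introduce OOSU risk and connect it to the near-arbitrage opportunities of Kozak, Nagel, and Santosh (2018). These papers optimize within specified families of rules.

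Limits on broader classes of rules usually concern the level of performance. Examples are Pav (2014) and Da, Nagel, and Xiu (2024) for Sharpe ratios, and Mourtada (2022) for regression. Derumigny and Schmidt-Hieber (2023) bound the variance of an estimator given its bias, whereas we bound the variance of the realized loss. Besbes and Rieger (2026) study the tail risk of data-driven decisions over the sample and the future outcome jointly. We are not aware of an earlier lower bound on OOSU variance for arbitrary rules.

Our proofs adapt classical ideas. Bounding a variance through covariances with likelihood derivatives is due to Bhattacharyya (1946), and averaging such bounds over a prior to Van Trees (1968). The finite-sample frontier uses the Hunt–Stein method of invariant averaging (Bondar and Milnes, 1981), applied to a triangular group as in James and Stein (1961). It compares risks in the sense of Rothschild and Stiglitz (1970).

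## 3 Portfolio rules and their risk

There are $N$ assets with mean returns $\mu$ and positive-definite covariance matrix $\Sigma$. A portfolio $w$ satisfies $w^\top e=1$, where $e$ is the vector of ones. Its utility is
$$U(w)=w^\top\mu-\frac\gamma2w^\top\Sigma w,\qquad \gamma>0.$$
Let $w_g$ be the global-minimum-variance portfolio, with mean $\mu_g$ and variance $\sigma_g^2$. Put
$$w_z=\Sigma^{-1}(\mu-\mu_ge),\qquad \psi^2=\mu^\top\Sigma^{-1}\mu-\mu_g^2/\sigma_g^2 .$$
The optimal portfolio is $w^\star=w_g+w_z/\gamma$, and the gain from optimization is $U(w^\star)-U(w_g)=\psi^2/(2\gamma)$.

**Assumption 1.** *The investor observes $T$ independent $\mathcal N(\mu,\Sigma)$ return vectors, with $N\ge6$, $T>N+7$, and $\psi>0$.*

Hats denote quantities computed from the sample mean and the sample covariance matrix with divisor $T$. The shrinkage portfolio of LMS is $\hat w^\star(\kappa)=\hat w_g+(\kappa/\gamma)\hat w_z$. We write $\kappa_E^\star$ for the intensity that maximizes its OOSU mean. For $\kappa=0$, their Proposition 3 gives
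$$\mathbb V[U(\hat w_g)]=\frac{\sigma_g^2\psi^2}{T-N-1}+\frac{\gamma^2\sigma_g^4(N-1)(T-2)}{2(T-N-1)^2(T-N-3)}.\tag{1}$$

A *rule* $\hat w$ is any measurable, possibly randomized, map from samples to portfolios. Like the oracle intensities of LMS, it may depend on $\sigma_g$ and $\psi$. Let $\mathcal M$ be the set of all markets $(\mu,\Sigma)$ with the given $\sigma_g$ and $\psi$. The *guaranteed gain* and the *risk* of a rule are
$$G(\hat w)=\inf_{\mathcal M}\big\{\mathbb E[U(\hat w)]-\mathbb E[U(\hat w_g)]\big\},\qquad V(\hat w)=\sup_{\mathcal M}\mathbb V[U(\hat w)].$$
For $\hat w^\star(\kappa)$, the gain and the variance are constant on $\mathcal M$, so these criteria reproduce the frontier of LMS.

A rule has *bounded regret* if $G(\hat w)>-\infty$. Equivalently, $U(w^\star)-\mathbb E[U(\hat w)]$ is bounded on $\mathcal M$. Some such condition is necessary, since a fixed portfolio has $V=0$ and $G=-\infty$.

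## 4 A finite-sample bound on out-of-sample utility risk

Define
$$\phi^2=\psi^2\,\frac{T\psi^2+1}{T\psi^2+N-1},$$
which bounds the part of $\psi^2$ that can be learned from the sample. For $c\in[0,1]$, let
$$\overline G(c)=\frac{\phi^2}{\gamma}\Big(c-\frac{c^2}2\Big),\tag{2}$$
$$\begin{aligned}\underline V(c)={}&\frac{(N-2)\,c^2\phi^4}{\gamma^2\,T\psi^2\,(2T\psi^2+N-2)}+\sigma_g^2\left[\frac{\psi^2-\phi^2}{T-N-1}+\frac{(1-c)^2\phi^2}{T-1}\right]\\&+\frac{\gamma^2\sigma_g^4(N-1)(T-2)}{2(T-N)(T-N-1)(T-N-3)}.\end{aligned}\tag{3}$$

**Proposition 1.** *Let Assumption 1 hold. For every rule $\hat w$ with bounded regret, there is a $c\in[0,1]$ such that*
$$G(\hat w)\le\overline G(c)\qquad\text{and}\qquad V(\hat w)\ge\underline V(c).$$
*For the same $c$ and every $\lambda\ge0$, the robustness measure of LMS, $R(\hat w)=\mathbb E[U(\hat w)]-\lambda\sqrt{\mathbb V[U(\hat w)]}$, satisfies*
$$\inf_{\mathcal M}\big\{R(\hat w)-\mathbb E[U(\hat w_g)]\big\}\le\overline G(c)-\lambda\sqrt{\underline V(c)}.$$

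The number $c$ measures how much of the learnable mean return the rule collects. The first term of (3) is the risk of collecting it. The second arises because errors in the estimated minimum-variance hedge load on mean returns that the rule has not captured. The third is the fluctuation in the variance of those hedging errors.

**Corollary 1.** *Under Assumption 1, every rule with bounded regret satisfies*
$$\frac{V(\hat w)}{\mathbb V[U(\hat w_g)]}\ge\min\left\{\frac{N-2}{T\psi^2+N-1},\ 1-\frac1{T-N}\right\}.$$

If $N/T\to\rho\in(0,1)$ with the other parameters fixed, the right side tends to $\rho/(\rho+\psi^2)$. The rate $T^{-1/2}$ found by LMS is therefore optimal among rules with bounded regret. If instead $\psi\to0$, the SGMV portfolio is asymptotically the least risky of them.

Table 1 evaluates Proposition 1 at the calibration that LMS obtain from 25 portfolios sorted on size and book-to-market.

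**Table 1: OOSU risk of shrinkage portfolios and the bound for all rules**

| Portfolio | Gain $G$ | OOSU standard deviation | Lower bound | Ratio |
|---|---|---|---|---|
| SGMV, $\kappa=0$ | 0 | 0.115 | 0.111 | 0.96 |
| Robust, $\kappa=0.0886$ | 0.165 | 0.137 | 0.119 | 0.87 |
| Mean-optimal, $\kappa=0.147$ | 0.195 | 0.174 | 0.126 | 0.72 |

*Notes.* Gains and standard deviations are in percent per month, with $N=25$, $T=120$, $\gamma=3$, $\sigma_g=0.0437$, and $\psi^2=0.0625$. The first two numerical columns use Propositions 2 and 3 of LMS. The bound minimizes $\sqrt{\underline V(c)}$ subject to $\overline G(c)\ge G$.

## 5 The efficient frontier over all rules

We now consider a limit in which shrinkage matters and Proposition 1 is exact. Write $n=N-1$.

**Assumption 2.** *The parameters $\gamma$ and $\sigma_g$ are fixed, $N\to\infty$, $N/T\to0$, and $\psi^2=\ell n/T$ for a constant $\ell>0$.*

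Put $s=\gamma^2\sigma_g^2$ and $\bar\kappa=\ell/(1+\ell)$, which is the limit of $\kappa_E^\star$. Rescale the criteria as $\tilde G=\gamma TG/n$ and $\tilde V=\gamma^2T^2V/n$, and define
$$m(\kappa)=\kappa\ell-\frac{\kappa^2}2(1+\ell),\qquad v(\kappa)=\frac{\kappa^2\ell}{1+2\ell}+s\big(\ell-2m(\kappa)\big)+\frac{s^2}2 .$$
For a bounded function $f$ with a bounded continuous derivative, consider the data-driven combination
$$\hat w_f=\hat w^\star\big(f(\hat\ell)\big),\qquad \hat\ell=T\hat\psi^2/n-1.$$

### 5.1 Rules that know $\psi$

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

1. *For real $m_0$ and $v_0$, there is a sequence of rules with $\liminf\tilde G\ge m_0$ and $\limsup\tilde V\le v_0$ if and only if $m_0\le m(\kappa)$ and $v_0\ge v(\kappa)$ for some $\kappa\in[0,\bar\kappa]$.*

2. *For $0\le\kappa<\bar\kappa$, the rule $\hat w_f$ attains the point $(m(\kappa),v(\kappa))$ if*
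$$f(\ell)=\kappa,\qquad f'(\ell)=-\frac{\kappa\,\big(2\ell-\kappa(1+2\ell)\big)}{2(1+2\ell)\big(\ell-\kappa(1+\ell)\big)}.\tag{4}$$

3. *The fixed combination $\hat w^\star(\kappa)$ has $\tilde G\to m(\kappa)$ and*
$$\tilde V\to v(\kappa)+\frac{\kappa^2\big(2\ell-\kappa(1+2\ell)\big)^2}{2(1+2\ell)}.\tag{5}$$

The slope in (4) is negative for $0<\kappa<\bar\kappa$. Given $\psi$, a high $\hat\psi^2$ signals that the sample portfolio has an unusually large exposure to the true opportunity. Trimming the position in those samples, and enlarging it in the others, hedges OOSU at no first-order cost in mean.

The excess variance in (5) is positive on $(0,\bar\kappa]$, but it is small at the top of the frontier. There the fixed combination has variance
$$v_E(\ell)=\bar\kappa^3\Big(1-\frac{\bar\kappa}2\Big)+s\bar\kappa+\frac{s^2}2\le\Big(1+\frac{\ell}{2(1+\ell)^2}\Big)v(\bar\kappa)\le\frac98\,v(\bar\kappa).$$

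### 5.2 Rules that do not know $\psi$

Even this gap closes once a rule must perform well over a range of values of $\psi$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $I\subset(0,\infty)$ be a compact interval of positive length. Consider rules that do not depend on $\ell$ and attain the maximal gain uniformly on $I$:*
$$\liminf_{N\to\infty}\ \inf_{\ell\in I}\Big\{\tilde G-\frac{\ell^2}{2(1+\ell)}\Big\}\ge0.\tag{6}$$
*Then*
$$\liminf_{N\to\infty}\ \sup_{\ell\in I}\ \tilde V/v_E(\ell)\ge1.$$
*The rule $\hat w_f$ with $f(\ell)=\ell/(1+\ell)$ on a neighborhood of $I$ satisfies (6) and has $\tilde V\to v_E(\ell)$ uniformly on $I$.*

The result applies to every subinterval of $I$. In this regime, the variance formula of LMS at $\kappa_E^\star$ is therefore an efficiency bound for all feasible mean-optimal rules.

## 6 The risk of near-arbitrage opportunities

Near-arbitrage corresponds to a large $\psi^2$. It need not be risky when $\Sigma$ is known. The plug-in portfolio that uses the true $\Sigma$ has regret $\chi^2_{n}/(2\gamma T)$, whatever the value of $\psi$. We now show that the conclusion reverses when $\Sigma$ is unknown, even if $\mu$ is known.

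Fix a number $\mu_g$ and a vector $\mu$ not proportional to $e$. Let $\mathcal M_\mu\subset\mathcal M$ contain the markets with these values. For real $t$, let $\hat w(t)$ minimize $\sum_{i=1}^T\big(w^\top(r_i-\mu)\big)^2$ subject to $w^\top e=1$ and $w^\top\mu=\mu_g+t\psi$, where the $r_i$ are the observed returns. In every market of $\mathcal M_\mu$,
$$U(\hat w(t))\overset d=\mu_g+t\psi-\frac\gamma2(\sigma_g^2+t^2)(1+Q),\qquad Q=\frac{\chi^2_{N-2}}{\chi^2_{T-N+3}},\tag{7}$$
with independent chi-square variables. Write
$$L=1+\mathbb E[Q]=\frac{T-1}{T-N+1},\qquad \sigma_Q^2=\mathbb V[Q]=\frac{2(N-2)(T-1)}{(T-N+1)^2(T-N-1)}.$$

**Proposition 4.** *Let Assumption 1 hold. Let $\hat w$ be any rule, possibly depending on $\mu$ and $\mu_g$, whose OOSU mean and variance are bounded on $\mathcal M_\mu$. Then there is a $t\in[0,\psi/(\gamma L)]$ such that*
$$\inf_{\mathcal M_\mu}\mathbb E[U(\hat w)]\le\mathbb E[U(\hat w(t))]$$
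*and, for every convex function $D:\mathbb R\to\mathbb R$,*
$$\sup_{\mathcal M_\mu}\mathbb E\Big[D\big(U(\hat w)-\mathbb E[U(\hat w)]\big)\Big]\ge\mathbb E\Big[D\big(U(\hat w(t))-\mathbb E[U(\hat w(t))]\big)\Big].$$

The portfolios $\hat w(t)$ thus form the exact frontier for variance, semivariance, and mean absolute deviation alike. Because $\mathcal M_\mu\subset\mathcal M$, the result also constrains investors who do not know $\mu$.

**Corollary 2.** *Let Assumption 1 hold, let $0<\theta\le1/L$, and put $x=(1-\sqrt{1-\theta L})/L$.*

1. *If a rule satisfies $\mathbb E[U(\hat w)]-U(w_g)\ge\theta\psi^2/(2\gamma)$ throughout $\mathcal M$, then*
$$\sqrt{V(\hat w)}\ge x^2\sigma_Q\,\frac{\psi^2}{2\gamma}.$$

2. *The rule $\hat w^\star(x\psi^2/\hat\psi^2)$ uses neither $\mu$ nor $\Sigma$ beyond the value of $\psi$. As $\psi\to\infty$ with $N,T,\gamma,\sigma_g$ fixed, the first two moments of its normalized utility $2\gamma\big(U-U(w_g)\big)/\psi^2$ converge to those of $2x-x^2(1+Q')$, where $Q'$ is $Q$ with $T$ replaced by $T-1$.*

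The variable $2x-x^2(1+Q)$ has mean $\theta$ and standard deviation $x^2\sigma_Q$. Part 2 therefore attains the bound in part 1 up to one observation.

## 7 Conclusion

In Gaussian markets, much of the OOSU risk that LMS document for the SGMV and robust portfolios cannot be removed by any rule with bounded regret. The removable part can be identified exactly when means are known, and asymptotically when $N\to\infty$, $N/T\to0$, and $\psi^2$ is proportional to $N/T$. In the latter case it is a hedge on the in-sample Sharpe ratio, available to a mean-optimal investor only if she knows $\psi$.

The bounds are worst-case statements. A method can beat them on markets with additional structure, such as a factor model, but the improvement then rests on that structure.

## Appendix: Proofs of all results

### Coordinates

Fix a portfolio with return $r^0$, and $n=N-1$ linearly independent zero-cost portfolios with returns $z$. Every market has a unique representation
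$$z\sim\mathcal N(\nu,\Omega),\qquad r^0=\mu_g+\beta^\top z+\sigma_g\varepsilon,$$
with $\varepsilon$ standard normal and independent of $z$. The return of $w_g$ is $r^0-\beta^\top z$, and $\psi^2=\nu^\top\Omega^{-1}\nu$. Within $\mathcal M$, the coefficients $(\mu_g,\beta)$ are unrestricted.

A portfolio has return $r^0+\pi^\top z$ for some $\pi\in\mathbb R^n$. The combination $\hat w^\star(\kappa)$ has $\pi=-\hat\beta+(\kappa/\gamma)\hat\Omega^{-1}\hat\nu$, where $\hat\beta$ is the least-squares slope.

When $\Omega=\mathbf I$, set
$$\xi=\sqrt T\nu,\quad X=\sqrt T\hat\nu,\quad\Lambda=T\psi^2=|\xi|^2,\quad s=\gamma^2\sigma_g^2,\quad y=\gamma\sqrt T(\pi+\beta).$$
The rescaled utility is then
$$u=\gamma T\big(U-U(w_g)\big)=y^\top\xi-\tfrac12|y|^2=\tfrac12\Lambda-\tfrac12|y-\xi|^2.\tag{A1}$$
Here $X\sim\mathcal N(\xi,\mathbf I)$ is independent of $T\hat\Omega\sim W_n(T-1,\mathbf I)$. Given the observations of $z$, the hedging error $\delta=\gamma\sqrt T(\beta-\hat\beta)$ is $\mathcal N(0,s\hat\Omega^{-1})$. We use the following Wishart moments (von Rosen, 1988):
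$$\begin{gathered}\mathbb E\hat\Omega=\frac{T-1}T\mathbf I,\qquad\mathbb E\hat\Omega^{-1}=\frac{T}{T-N-1}\mathbf I,\\ \mathbb E\operatorname{tr}\hat\Omega^{-2}=\frac{T^2n(T-2)}{(T-N)(T-N-1)(T-N-3)},\qquad\mathbb V[\operatorname{tr}\hat\Omega^{-1}]=\frac{2\,\mathbb E\operatorname{tr}\hat\Omega^{-2}}{T-N-1}.\end{gathered}\tag{A2}$$
The SGMV portfolio has $y=\delta$, so its mean is $\mathbb Eu=-\frac s2\mathbb E\operatorname{tr}\hat\Omega^{-1}$.

### Proof of Proposition 1

The idea is to find variables that have mean zero both given the market and given the data. The first property makes their covariance with $u$ a lower bound on risk. The second prevents the rule from hedging them. The following lemma supplies one such variable. Its part 3 is a known comparison (see Marchand, 1993), which we prove for completeness.

**Lemma A1.** *Let $\xi$ be uniform on the sphere $|\xi|^2=\Lambda$, let $X\mid\xi\sim\mathcal N(\xi,\mathbf I)$, and put $\hat\xi=\mathbb E[\xi\mid X]$ and $K=\mathbb E|\hat\xi|^2$. Define*
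$$q_1=\xi^\top(X-\xi),\qquad q_2=|X|^2-\frac{(\xi^\top X)^2}\Lambda-(n-1),\qquad q_0=(n-1)q_1-\Lambda q_2.$$

1. *Given $\xi$, the variables $q_1$ and $q_2$ are independent and centered, with variances $\Lambda$ and $2(n-1)$.*
2. *$\mathbb E[q_0\mid X]=0$ and $\mathbb E[q_0\xi\mid X]=(n-1)\hat\xi$.*
3. *$\Lambda^2/(\Lambda+n)\le K\le\Lambda(\Lambda+1)/(\Lambda+n)$.*

*Proof.* Part 1 follows by splitting $X$ into its components along and orthogonal to $\xi$.

For part 2, let $\Delta$ be the Laplace–Beltrami operator of the sphere. Then
$$q_0=(n-1)\xi^\top X-\Lambda|X|^2+(\xi^\top X)^2=-\Lambda e^{-\xi^\top X}\Delta e^{\xi^\top X}.$$
The posterior density of $\xi$ is proportional to $e^{\xi^\top X}$, and $\Delta$ is self-adjoint. Hence $\mathbb E[q_0f(\xi)\mid X]=-\Lambda\,\mathbb E[\Delta f(\xi)\mid X]$ for smooth $f$. Take $f=1$ and $f=\xi_j$, using $\Delta\xi_j=-(n-1)\xi_j/\Lambda$.

The lower bound in part 3 is the Cauchy–Schwarz inequality applied to $\mathbb E[\hat\xi^\top X]=\Lambda$. For the upper bound, note that $\hat\xi$ is parallel to $X$. The identity $\mathbb E[q_0\mid X]=0$ and Jensen's inequality give $(n-1)\hat\xi^\top X\le|X|^2(\Lambda-|\hat\xi|^2)$. Write $|X|^2$ as $\chi^2_{n+2J}$, with $J$ Poisson of mean $\Lambda/2$. Gaussian integration by parts gives
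$$\mathbb E\frac{\xi^\top X}{|X|^2}=1-(n-2)\,\mathbb E|X|^{-2}=\mathbb E\frac{2J}{n-2+2J}=\mathbb E\frac{\Lambda}{n+2J}\ge\frac\Lambda{n+\Lambda}.$$
Thus $\Lambda-K\ge(n-1)\Lambda/(n+\Lambda)$. ∎

**Step 1: a family of priors.** Let $P_\tau$ be the prior on $\mathcal M$ under which $\Omega=\mathbf I$, the vector $\xi$ is uniform on its sphere, and independently $(\mu_g,\beta)=\sigma_g\tau\vartheta$ with $\vartheta$ standard normal. Expectations now average over both market and data. Let $\mathcal F$ be generated by the data and the rule's randomization.

The likelihood is a function of $\xi$ times a function of $(\mu_g,\beta)$. Given $\mathcal F$, the vectors $\xi$ and $\beta$ are therefore independent, and the law of $\xi$ depends only on $X$. Let $Z$ be the $T\times N$ design matrix with rows $(1,z_i^\top)$, and put $\Gamma=Z^\top Z$. Then
$$\delta_\tau=\gamma\sqrt T\big(\beta-\mathbb E[\beta\mid\mathcal F]\big)\ \Big|\ \mathcal F\ \sim\ \mathcal N(0,sH_\tau^{-1}),$$
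where $H_\tau^{-1}$ is $T$ times the lower-right $n\times n$ block of $(\Gamma+\tau^{-2}\mathbf I)^{-1}$. As $\tau\to\infty$, the matrix $H_\tau^{-1}$ increases to $\hat\Omega^{-1}$.

With $d=\mathbb E[y\mid\mathcal F]$, we have $y=d+\delta_\tau$ and
$$u=d^\top\xi-\tfrac12|d|^2+\delta_\tau^\top(\xi-d)-\tfrac12|\delta_\tau|^2.\tag{A3}$$

**Step 2: the mean.** Let $M_\tau=\mathbb E[y^\top\xi]=\mathbb E[d^\top\hat\xi]$. The Cauchy–Schwarz inequality gives $\mathbb E|d|^2\ge M_\tau^2/K$, so
$$\mathbb Eu\le M_\tau-\frac{M_\tau^2}{2K}-\frac s2\mathbb E\operatorname{tr}H_\tau^{-1}.\tag{A4}$$
By (A1), bounded regret bounds $\mathbb E|y|^2$. We may thus let $\tau\to\infty$ along a sequence on which $M_\tau\to M$. The upper limit of the prior-averaged gain over the SGMV portfolio is then at most $(M-M^2/(2K))/(\gamma T)$.

Lemma A1 gives $K\le T\phi^2$. If $V(\hat w)=\infty$, the proposition therefore holds with $c=1$. From now on assume $V(\hat w)<\infty$, so that $u$ is bounded in $L^2$ uniformly over markets.

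**Step 3: four covariances.** Define
$$q_3^\tau=\delta_\tau^\top(\xi-\hat\xi),\qquad q_4^\tau=\delta_\tau^\top H_\tau\hat\xi,\qquad q_5^\tau=\tfrac12\big(s\operatorname{tr}H_\tau^{-1}-|\delta_\tau|^2\big).$$
Multiply (A3) by each variable and condition on $\mathcal F$. Terms that are odd in $\delta_\tau$ vanish. With Lemma A1, we obtain
$$\begin{aligned}\mathbb E[uq_0]&=(n-1)M_\tau,&\mathbb E[uq_3^\tau]&=s\,\mathbb E\big[(\xi-\hat\xi)^\top H_\tau^{-1}(\xi-\hat\xi)\big],\\ \mathbb E[uq_4^\tau]&=s(K-M_\tau),&\mathbb E[uq_5^\tau]&=\tfrac{s^2}2\,\mathbb E\operatorname{tr}H_\tau^{-2}.\end{aligned}\tag{A5}$$
The rule enters these identities only through $M_\tau$.

**Step 4: the limit.** Define $q_3,q_4,q_5$ in the same way, with $(\delta,\hat\Omega)$ in place of $(\delta_\tau,H_\tau)$. If $\boldsymbol\varepsilon$ collects the $T$ regression errors, then
$$(\mu_g,\beta)-\mathbb E[(\mu_g,\beta)\mid\mathcal F]=\sigma_g(\Gamma+\tau^{-2}\mathbf I)^{-1}\big(\tau^{-1}\vartheta-Z^\top\boldsymbol\varepsilon\big).$$
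This vector converges to the least-squares error, and its norm is at most $\sigma_g\|\Gamma^{-1}\|^{1/2}(|\vartheta|+|\boldsymbol\varepsilon|)$. That bound lies in $L^4$, by (A2) and the identity $T\operatorname{tr}\Gamma^{-1}=1+\hat\nu^\top\hat\Omega^{-1}\hat\nu+\operatorname{tr}\hat\Omega^{-1}$. Also $\|H_\tau\|\le(\|\Gamma\|+\tau^{-2})/T$, which has all moments. By dominated convergence, $q_j^\tau\to q_j$ in $L^2$. Hence $\mathbb E[uq_j]-\mathbb E[uq_j^\tau]\to0$.

Given the market, $q_0,q_3,q_4,q_5$ are centered. By rotation invariance, their joint law does not depend on the market. They are orthogonal: $\mathbb E[q_3q_4]=s\,\mathbb E[(\xi-\hat\xi)^\top\hat\xi]=0$, and the other products have mean zero given $\xi$ and the observations of $z$. Their variances are, respectively,
$$(n-1)\Lambda(2\Lambda+n-1),\qquad\frac{sT(\Lambda-K)}{T-N-1},\qquad\frac{sK(T-1)}T,\qquad\frac{s^2}2\mathbb E\operatorname{tr}\hat\Omega^{-2}.$$

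Let $S_\tau$ be the $P_\tau$-average of the within-market standard deviation of $u$. For any linear combination $q$ of the four variables, the Cauchy–Schwarz inequality in each market gives $\mathbb E[uq]\le S_\tau\|q\|_2$. Let $\tau\to\infty$ in (A5) and optimize over $q$:
$$\liminf S_\tau^2\ge\frac{(n-1)M^2}{\Lambda(2\Lambda+n-1)}+sT\left[\frac{\Lambda-K}{T-N-1}+\frac{(K-M)^2}{K(T-1)}\right]+\frac{s^2}2\mathbb E\operatorname{tr}\hat\Omega^{-2}.\tag{A6}$$

**Step 5: conclusion.** The bracket in (A6) decreases in $K$, and $M-M^2/(2K)$ is nondecreasing in $K$. We may therefore replace $K$ by $T\phi^2$ in both. Set $c=M/(T\phi^2)$ and undo the scaling in (A1). In the limit, the prior-averaged gain is at most $\overline G(c)$, and the prior-averaged standard deviation is at least $\sqrt{\underline V(c)}$.

Moving $c$ to the nearest point of $[0,1]$ can only raise $\overline G$ and lower $\underline V$. All three inequalities follow, since a prior average lies between the infimum and the supremum over $\mathcal M$. ∎

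### Proof of Corollary 1

Drop the terms of (3) that depend on $c$. Compare the remaining two with (1), using $1-\phi^2/\psi^2=(N-2)/(T\psi^2+N-1)$. ∎

### Proof of Proposition 2

**Lemma A2.** *Let Assumptions 1 and 2 hold. Put $\kappa=f(\ell)$ and $\alpha=\kappa-\kappa^2/2+f'(\ell)\big(\ell-\kappa(1+\ell)\big)$. Uniformly for $\ell$ in compact subsets of $(0,\infty)$,*
$$\tilde G(\hat w_f)\to m(\kappa),\qquad\tilde V(\hat w_f)\to\ell(2\alpha-\kappa)^2+2(\alpha-\kappa)^2+s\big(\ell-2m(\kappa)\big)+\frac{s^2}2.$$

*Proof.* The rule does not depend on the basis chosen for $z$, so we may take $\Omega=\mathbf I$. Put $F=\hat\Omega^{-1}X$ and $\hat\kappa=f(\hat\ell)$. Then $y=\hat\kappa F+\delta$, and the law of $u$ is the same throughout $\mathcal M$. Let $u_0=\hat\kappa\,\xi^\top F-\hat\kappa^2|F|^2/2$. Conditioning on the observations of $z$,
$$\begin{aligned}\mathbb E[u\mid Z]&=u_0-\frac s2\operatorname{tr}\hat\Omega^{-1},\\ \mathbb V[u\mid Z]&=s(\xi-\hat\kappa F)^\top\hat\Omega^{-1}(\xi-\hat\kappa F)+\frac{s^2}2\operatorname{tr}\hat\Omega^{-2}.\end{aligned}\tag{A7}$$

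Partitioning the Wishart matrix along $X$ (Muirhead, 1982, Theorem 3.2.10) gives the representation
$$F=a\big(X+|X|\,\eta/\chi\big).\tag{A8}$$
Given $X$, the variables $T/a\sim\chi^2_{T-n}$, $\chi^2\sim\chi^2_{T-n+1}$, and $\eta$ are independent, and $\eta$ is standard normal on the subspace orthogonal to $X$.

Let $A=q_1/n$ and $B=(|X-\xi|^2-n)/n$. They are centered and uncorrelated, with variances $\ell/n$ and $2/n$, and they are $O(n^{-1/2})$ in every $L^k$. Put $a_n=T/(T-n)$ and $b_n=T/(T-n+1)$. By (A8), up to errors that are $O(T^{-1/2})=o(n^{-1/2})$ in every $L^k$,
$$\frac{\xi^\top F}n=a_n(\ell+A),\qquad 1+\hat\ell=a_n(1+\ell+2A+B),\qquad\frac{|F|^2}n=a_n^2b_n(1+\ell+2A+B).$$
Since $a_n,b_n\to1$, a first-order expansion in $(A,B)$ yields
$$u_0/n=m_n+(2\alpha-\kappa)A+(\alpha-\kappa)B+o(n^{-1/2})\quad\text{in }L^2,$$
where $m_n$ is deterministic and tends to $m(\kappa)$. This gives the limit of $\tilde G=\mathbb Eu_0/n$. By (A2), $\mathbb V[\operatorname{tr}\hat\Omega^{-1}]=o(n)$, so it also gives the first two terms of the limit of $\tilde V$.

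Finally, $\|\hat\Omega^{-1}-\mathbf I\|\to0$ in every $L^k$. Indeed, this norm exceeds any fixed positive level with probability exponentially small in $T$ (Davidson and Szarek, 2001, Theorem II.13), and $\mathbb E(\operatorname{tr}\hat\Omega^{-1})^k=O(n^k)$. Since $|\xi-\hat\kappa F|^2=\Lambda-2u_0$, equation (A7) gives $\mathbb E\,\mathbb V[u\mid Z]/n\to s(\ell-2m(\kappa))+s^2/2$. All estimates are uniform on compact sets of $\ell$. ∎

The slope (4) makes $\alpha=\kappa(1+\ell)/(1+2\ell)$, and then $\ell(2\alpha-\kappa)^2+2(\alpha-\kappa)^2=\kappa^2\ell/(1+2\ell)$. This proves part 2. Taking $f$ constant proves part 3.

Sufficiency in part 1 follows from part 2 when $\kappa<\bar\kappa$. A diagonal argument with $\kappa\uparrow\bar\kappa$ covers the endpoint.

For necessity, apply Proposition 1 and take a subsequence along which $c$ converges. Under Assumption 2, uniformly in $c\in[0,1]$,
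$$\gamma T\,\overline G(c)/n\to m(c\bar\kappa),\qquad\gamma^2T^2\,\underline V(c)/n\to v(c\bar\kappa).$$
Hence $m_0\le m(\kappa)$ and $v_0\ge v(\kappa)$ for $\kappa=\bar\kappa\lim c$. ∎

### Proof of Proposition 3

Attainment follows from Lemma A2, since $\alpha$ does not depend on $f'$ when $\kappa=\bar\kappa$. For the lower bound, let $r_n=\sup_I\tilde V/v_E$. Passing to a subsequence, we may assume that $r_n$ is bounded.

Use the priors $P_\tau$ with $\Lambda=n\ell$, and write $\bar u(\ell)=\mathbb Eu/n$. Given the direction of $\xi$, the likelihood is an exponential family in $\sqrt\Lambda$, so we can differentiate under the integral in the interior of $I$. Because the rule does not depend on $\ell$, this gives $2\Lambda\bar u'=M_\tau+\mathbb E[uq_1]$. Together with the first identity in (A5),
$$\mathbb E[uq_1]=2\Lambda\bar u'-M_\tau,\qquad\mathbb E[uq_2]=2(n-1)\big(\bar u'-M_\tau/\Lambda\big).\tag{A9}$$

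Take
$$q=\bar\kappa(1-\bar\kappa)q_1-\frac{\bar\kappa^2}2q_2+q_3+q_5.$$
Lemma A1 gives $K/n\to\bar\kappa\ell$, and hence $\|q\|_2^2/n\to v_E(\ell)$, both uniformly on $I$. Fix a smooth, nonzero weight $\omega\ge0$ supported in the interior of $I$. The Cauchy–Schwarz inequality in each market gives
$$\frac1n\int\omega\,\mathbb E[uq]\,d\ell\le\sqrt{r_n}\int\omega\,v_E\,d\ell+o(1).\tag{A10}$$

For fixed $n$, the limits as $\tau\to\infty$ of $\mathbb E\operatorname{tr}H_\tau^{-1}$, $\mathbb E[uq_3]$, and $\mathbb E[uq_5]$ hold in $L^1(I)$ by dominated convergence. Choose $\tau=\tau_n$ so large that the three errors are at most one.

Condition (6) bounds $\bar u$ below by $(\bar\kappa\ell-s)/2-o(1)$. Inequality (A4) bounds it above by
$$\frac{\bar\kappa\ell-s}2-\frac{(M_\tau-K)^2}{2Kn}+o(1),$$
with the error measured in $L^1(I)$. Hence $\bar u\to(\bar\kappa\ell-s)/2$ and $M_\tau/n\to\bar\kappa\ell$ in $L^1(I)$.

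Insert (A9) in the left side of (A10). Integration by parts allows us to replace $\bar u'$, in the limit, by the derivative of $\bar\kappa\ell/2$, which is $\bar\kappa-\bar\kappa^2/2$. The left side therefore converges to
$$\int\omega\Big[\bar\kappa^2(1-\bar\kappa)^2\ell+\frac{\bar\kappa^4}2+s\bar\kappa+\frac{s^2}2\Big]d\ell=\int\omega\,v_E\,d\ell.$$
Thus $\liminf r_n\ge1$. ∎

### Proof of Proposition 4

**Lemma A3.** *Let $AA^\top\sim W_p(T,\mathbf I)$, where $T>p$ and $A$ is lower triangular with positive diagonal. Let $\zeta$ be an independent standard normal vector, and put $Q=|A^{-\top}\zeta|^2$. For every $b\in\mathbb R^p$, the function $\mathbb E\big[|A^{-\top}b|^2\mid Q\big]$ is nondecreasing in $Q$.*

*Proof.* Let $\eta=A^{-\top}\zeta$, which is $\mathcal N(0,(AA^\top)^{-1})$ given $A$. Multiplying the densities shows that $\eta$ is spherically symmetric and that
$$AA^\top\mid\eta\sim W_p\big(T+1,(\mathbf I+\eta\eta^\top)^{-1}\big).$$
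Thus $A=C^{-1}A_1$, where $A_1$ is the Cholesky factor of a $W_p(T+1,\mathbf I)$ matrix independent of $\eta$, and $C$ is lower triangular with $C^\top C=\mathbf I+\eta\eta^\top$.

Put $c_j=1+\sum_{k\ge j}\eta_k^2$ and $c_{p+1}=1$. A telescoping sum verifies that
$$C_{jj}=\sqrt{c_j/c_{j+1}},\qquad C_{jk}=\eta_j\eta_k/\sqrt{c_jc_{j+1}}\quad(k<j).$$
Now $|A^{-\top}b|^2=\tilde b^\top CC^\top\tilde b$, where $\tilde b=A_1^{-\top}b$ is square integrable and independent of $\eta$. For $j\ne k$, the entry $(CC^\top)_{jk}$ is odd in $\eta_j$, so it has mean zero given $Q$. The diagonal entries are
$$(CC^\top)_{jj}=1+\frac{\eta_j^2}{c_j}\cdot\frac{c_1}{c_{j+1}}.$$
Along any ray from the origin, both fractions are nondecreasing in $Q=|\eta|^2$. The direction of $\eta$ is independent of $Q$, which proves the claim. ∎

**Step 1: a group of markets.** Put $p=N-2$. Choose a portfolio with return $r^0$ and mean $\mu_g$, a zero-cost portfolio with return $r^1$ and mean $\psi$, and $p$ linearly independent zero-cost portfolios with returns $z$ and mean zero.

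A market belongs to $\mathcal M_\mu$ exactly when the minimum variance at mean $\mu_g+t\psi$ is $\sigma_g^2+t^2$ for all $t$. Equivalently, the residuals of $(r^0,r^1)$ on $z$ have covariance matrix $\operatorname{diag}(\sigma_g^2,1)$. The markets in $\mathcal M_\mu$ are therefore
$$\begin{pmatrix}z\\r^0-\mu_g\\r^1-\psi\end{pmatrix}\sim\mathcal N\big(0,\ g\operatorname{diag}(\mathbf I_p,\sigma_g^2,1)\,g^\top\big),\qquad g=\begin{pmatrix}g_1&0\\g_2&\mathbf I_2\end{pmatrix},$$
where $g_1$ is lower triangular with positive diagonal and $g_2$ is any $2\times p$ matrix. These matrices form a solvable group $\mathcal G$.

Let $\hat g_1$ be the Cholesky factor of $\sum_iz_iz_i^\top$. Let $\hat g_2\hat g_1^{-1}$ be the least-squares coefficients of $(r^0-\mu_g,r^1-\psi)$ on $z$. The statistic $\hat g\in\mathcal G$ is sufficient, and $h=g^{-1}\hat g$ has a law that does not depend on $g$. Its upper block is the matrix $A$ of Lemma A3. Its lower block has rows $E_0\sim\mathcal N(0,\sigma_g^2\mathbf I)$ and $E_1\sim\mathcal N(0,\mathbf I)$, independent of each other and of $A$. In particular, $h$ has a positive continuous density with respect to left Haar measure $dh$.

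Write the portfolio's return as $\pi^\top z+r^0+tr^1$, and put $d=\hat g_1^\top\pi+\hat g_2^\top(1,t)^\top$. Both $t$ and $d$ are determined by the data and the randomization, and
$$U=\mu_g+t\psi-\frac\gamma2\Big(\sigma_g^2+t^2+\big|A^{-\top}(d-E_0-tE_1)\big|^2\Big).\tag{A11}$$
The rule $\hat w(t)$ has constant $t$ and $d=0$. This proves (7), because $|A^{-\top}\zeta|^2\sim\chi^2_p/\chi^2_{T-p+1}$.

**Step 2: averaging over markets.** Let $\Phi(\hat g)$ be the conditional second-moment matrix of $(1,t,d)$ given $\hat g$. By sufficiency, the function $\Phi$ does not depend on $g$. By (A11), $\mathbb E[U\mid h]=\Psi(h,\Phi(gh))$, where $\Psi$ is linear in its second argument with coefficients continuous in $h$.

For $h$ in a compact set, (A11) bounds $t^2+|d|^2$ by a constant times $1+|U|$. Since $\mathbb E|U|$ is bounded in $g$, so is $\int\Phi(gh)f(h)\,dh$ for every continuous, compactly supported $f$.

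Solvable groups are amenable (Bondar and Milnes, 1981). That is, there is a positive linear functional $\mathfrak M$ on the bounded functions of $g$, with $\mathfrak M1=1$, that is invariant under right translations. Define
$$J(f)=\mathfrak M\int\Phi(gh)f(h)\,dh.$$
A left translation of $f$ amounts to a right translation of $g$, so $J$ is left invariant. It is positive semidefinite for $f\ge0$. By uniqueness of Haar measure, $J(f)=\bar\Phi\int f\,dh$ for a constant positive semidefinite matrix $\bar\Phi$ whose first entry is one.

Put $\bar U=\Psi(h,\bar\Phi)$. Apply the formula for $J$ to the product of $f$, the density of $h$, and each coefficient of $\Psi$. This gives
$$\mathfrak M\,\mathbb E[f(h)U]=\mathbb E[f(h)\bar U].\tag{A12}$$
Since $U$ is bounded in $L^2$ uniformly in $g$, we have $\bar U\in L^2$, and (A12) extends to all square-integrable $f$. In particular,
$$\mathfrak M\,\mathbb EU=\mathbb E\bar U,\qquad\mathfrak M\,\mathbb E\big[f(h)(U-\mathbb EU)\big]=\mathbb E\big[f(h)(\bar U-\mathbb E\bar U)\big].\tag{A13}$$

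**Step 3: the averaged utility.** The matrix $\bar\Phi$ is the second-moment matrix of some random vector $(1,t,d)$, which we take independent of $h$. Then $\bar U$ is the expectation of (A11) given $h$. Let $\bar t=\mathbb Et$ and $\bar\sigma^2=\sigma_g^2+\bar t^{\,2}$. There are independent standard normal vectors $\zeta$ and $\zeta'$ with
$$E_0+\bar tE_1=\bar\sigma\zeta,\qquad E_1=(\bar t\zeta+\sigma_g\zeta')/\bar\sigma.$$
Hence
$$d-E_0-tE_1=b-\Big(\bar\sigma+\frac{(t-\bar t)\bar t}{\bar\sigma}\Big)\zeta,\qquad b=d-\frac{(t-\bar t)\sigma_g}{\bar\sigma}\zeta',$$
and $(t,b)$ is independent of $(A,\zeta)$.

Condition on $Q=|A^{-\top}\zeta|^2$. The cross term vanishes by the symmetry $\zeta\mapsto-\zeta$, so
$$\mathbb E[\bar U\mid Q]=\mu_g+\bar t\psi-\frac\gamma2\bar\sigma^2(1+Q)-\frac\gamma2k(Q),$$
where
$$k(Q)=\mathbb V[t]\Big(1+\frac{\bar t^{\,2}}{\bar\sigma^2}Q\Big)+\mathbb E\big[|A^{-\top}b|^2\mid Q\big].$$
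The function $k$ is nonnegative, and it is nondecreasing by Lemma A3. Nonnegativity and (A13) give $\inf_g\mathbb EU\le\mathbb E[U(\hat w(\bar t))]$.

**Step 4: dispersion.** Let $Y=-\frac\gamma2\bar\sigma^2(Q-\mathbb EQ)$, which is distributed as the centered utility of $\hat w(\bar t)$. Every convex function is an increasing limit of Lipschitz convex functions, so we may assume that $D$ is Lipschitz. With $D'$ its right derivative,
$$D(U-\mathbb EU)\ge D(Y)+D'(Y)\,(U-\mathbb EU-Y).$$
Take expectations, apply $\mathfrak M$, and use (A13) and Step 3:
$$\sup_g\mathbb E\,D(U-\mathbb EU)\ge\mathbb E\,D(Y)-\frac\gamma2\operatorname{Cov}\big[D'(Y),k(Q)\big]\ge\mathbb E\,D(Y).$$
The last inequality holds because $D'(Y)$ is nonincreasing in $Q$ and $k$ is nondecreasing.

Finally, move $\bar t$ to the nearest point of $[0,\psi/(\gamma L)]$. This can only raise the mean in (7). It multiplies the centered variable $Y$ by a factor in $(0,1]$, which by convexity cannot raise $\mathbb E\,D(Y)$. ∎

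### Proof of Corollary 2

For part 1, we may assume $V(\hat w)<\infty$. Proposition 4 and (7) give a $t\ge0$ with
$$t\psi-\frac\gamma2Lt^2\ge\frac{\theta\psi^2}{2\gamma},\qquad\sqrt{V(\hat w)}\ge\frac\gamma2t^2\sigma_Q.$$
The number $x$ is the smaller root of $2x-Lx^2=\theta$. The first inequality therefore implies $t\ge x\psi/\gamma$, and the claim follows.

For part 2, take $\Omega=\mathbf I$ as in Lemma A2. By (A8), the rule has
$$\frac y{\sqrt\Lambda}=x\,\frac{\sqrt\Lambda}{|X|}\Big(\frac X{|X|}+\frac\eta\chi\Big)+\frac\delta{\sqrt\Lambda}.$$
As $\Lambda\to\infty$, we have $\sqrt\Lambda/|X|\to1$ in $L^4$, because $n\ge5$. The quantities $X/|X|-\xi/\sqrt\Lambda$, $\xi^\top\eta/\sqrt\Lambda$, and $\delta/\sqrt\Lambda$ tend to zero in $L^4$. By (A1),
$$\frac{2u}\Lambda-\Big[2x-x^2\Big(1+\frac{|\eta|^2}{\chi^2}\Big)\Big]\to0\quad\text{in }L^2.$$
The ratio $|\eta|^2/\chi^2$ is distributed as $\chi^2_{N-2}/\chi^2_{T-N+2}$, which is the law of $Q'$. ∎
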